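\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Exact rate and largest forcing term of inexact Gauss-Newton like methods with a fixed preconditioner under majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how large the forcing term of the inexact Gauss-Newton method may be when one preconditioner is kept in the residual test and the least squares problem has nonzero residual. For every preconditioner, we find the exact worst-case linear rate under a majorant condition. Below a threshold on the forcing term the method converges locally, and above it the method can cycle on a quadratic map. No preconditioner has a larger threshold than the identity, and in finite dimension greater than one almost every preconditioner has a smaller one. For inexact Gauss-Newton like methods, we obtain the best possible rate in terms of the condition number of the preconditioned operator. The results are sharp also under the Lipschitz and Smale conditions.
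\end{abstract}

\section{Introduction}\label{sec:int}
Let $F:\Omega\to\Y$ be continuously differentiable on an open set $\Omega\subseteq\X$, where $\X\neq\{0\}$ and $\Y$ are real Hilbert spaces. We are concerned with the {\it nonlinear least squares} problem
\begin{equation}\label{eq:p}
\min_{x\in\Omega}\;\|F(x)\|^2 .
\end{equation}
Write $A(x):=F'(x)^*F'(x)$ and $g(x):=F'(x)^*F(x)$. Starting from $x_0\in\Omega$, an {\it inexact Gauss-Newton like method} computes
$$
x_{k+1}=x_k+S_k,\qquad B_kS_k=-g(x_k)+r_k,\qquad \|P_kr_k\|\le\theta_k\|P_kg(x_k)\|,\qquad k=0,1,\ldots.
$$
Here $B_k$ is an invertible approximation of $A(x_k)$, $P_k$ is an invertible preconditioner and $\theta_k$ is the forcing term. The choice $B_k=A(x_k)$ gives the {\it inexact Gauss-Newton method}. Let $x_*$ be a stationary point of \eqref{eq:p} at which $A(x_*)$ is invertible. If $F'$ has Lipschitz constant $K$, the size of the residual is measured by $\alpha=K\|F(x_*)\|\|A(x_*)^{-1}\|$, and the exact Gauss-Newton method converges locally when $\alpha<1$; see \cite[Theorem~10.2.1]{DS}.

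For inexact Newton methods, Dembo, Eisenstat and Steihaug \cite{DES} showed that any bound $\theta_k\le\theta<1$ gives local convergence. Gratton, Lawless and Nichols \cite{GLN} treated nonzero residuals with $P_k=I$. In terms of $\alpha$, their condition amounts to $\alpha+\theta+\alpha\theta<1$. Morini \cite{Mo} introduced the test with general $P_k$, which was carried over to \eqref{eq:p} by Chen \cite{Ch} and, under a majorant condition, by Ferreira, Gon\c calves and Oliveira \cite{FGO}. In \cite{FGO} it is assumed that $\|B_k^{-1}A(x_k)\|\le\omega_1$, $\|B_k^{-1}A(x_k)-I\|\le\omega_2$ and
\begin{equation}\label{eq:old}
\theta_k\cond(P_kA(x_k))\le\vartheta<1,\qquad \omega_1\big(\sqrt2\alpha+\sqrt2\alpha\vartheta+\vartheta\big)+\omega_2<1 .
\end{equation}
Later work has weakened the regularity assumptions and enlarged the convergence ball (see for example \cite{AG,Go}). As far as we know, the results for general preconditioners all keep a bound like the first one in \eqref{eq:old}. The final remark of \cite{FGO} notes that this bound may be too strong, and suggests that a good scaling allows larger forcing terms.

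In the present paper we ask which forcing terms a given preconditioner really allows, and which preconditioner allows the largest ones. So we take $P_k=P$. The error may then grow in single steps, and whole sequences have to be studied. We obtain the following results.
\begin{itemize}
\item For each $P$, Theorem~\ref{th:main} gives the exact worst-case rate of the inexact Gauss-Newton method. It also shows that sequences which alternate along one line, for a quadratic map, are already the worst ones. This yields the exact threshold for the forcing term.
\item The largest threshold is $(1-\alpha)/(1+\alpha)$, and $P=I$ attains it. A scaling that greatly reduces the condition number can make the threshold arbitrarily small.
\item If only $\chi=\cond(PA(x_*))$ is known, the best possible convergence condition is
\begin{equation}\label{eq:new}
(1-\alpha^2)(1-\theta^2)>2\alpha\theta\,(\chi+\chi^{-1}).
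\end{equation}
For $\alpha=10^{-4}$ and $\chi=10^4$, it allows $\theta=0.41$, while \eqref{eq:old} requires $\theta<10^{-4}$. Theorem~\ref{th:like} gives the corresponding sharp condition when $\|B_k^{-1}A(x_k)-I\|\le\omega$.
\end{itemize}

The construction of quadratic Lyapunov functions from multipliers comes from control theory; see \cite{PT}. It was applied to optimization methods in \cite{LRP}, and a related technique gives tight bounds for inexact gradient and Newton methods in \cite{KGT}. With several constraints, such arguments give in general only sufficient conditions. The point here is that nothing is lost, although the errors are measured in different norms. The change of variables in Lemma~\ref{lem:mult} is borrowed from the theory of positive systems \cite{CS}. Cycles of length two are the usual way to show that a convergence radius is optimal; see \cite{FGO0,Wa}.

The paper is arranged in the following way. Section~\ref{sec:not} collects notation and two separation results. Section~\ref{sec:gn} deals with the inexact Gauss-Newton method, and Section~\ref{sec:like} with Gauss-Newton like methods. Section~\ref{sec:sc} contains special cases and examples, and Section~\ref{sec:fr} discusses changing preconditioners and the limits of the analysis.

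\subsection{Notation and auxiliary results}\label{sec:not}
We write $B(x,t)$ for the open ball with center $x$ and radius $t$. Linear operators are bounded, $T^*$ is the adjoint of $T$, and $\cond(T):=\|T\|\|T^{-1}\|$. The right derivative of a convex function $\varphi$ at $0$ is $D^+\varphi(0)$. For such a function and $\tau\in[0,1]$, the quotient $[\varphi(t)-\varphi(\tau t)]/t$ is nondecreasing in $t>0$ and is at least $(1-\tau)D^+\varphi(0)$.

\begin{lemma}[S-lemma, see \cite{PT}]\label{lem:S}
Let $\Phi_1,\Phi_2$ be quadratic forms on a real vector space. Suppose that $\Phi_1$ takes a negative value and that $\Phi_2(z)\ge0$ whenever $\Phi_1(z)\le0$. Then $\Phi_2+\lambda\Phi_1\ge0$ for some $\lambda\ge0$.
\end{lemma}
\begin{proof}
The joint range of two real quadratic forms on a finite dimensional space is convex \cite{Di}. Applying this to subspaces of dimension at most two, we see that the range of $(\Phi_1,\Phi_2)$ is a convex cone. It misses the open negative quadrant, so $\lambda_1\Phi_1+\lambda_2\Phi_2\ge0$ for some $\lambda_1,\lambda_2\ge0$, not both zero. As $\Phi_1$ takes a negative value, $\lambda_2>0$.
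\end{proof}

\begin{lemma}[Fan, Glicksberg and Hoffman \cite{FGH}]\label{lem:FGH}
Let $\varphi_1,\dots,\varphi_m$ be real concave functions on a nonempty convex set $C$, with no point at which all of them are positive. Then there are $\lambda_j\ge0$, not all zero, such that $\sum_j\lambda_j\varphi_j\le0$ on $C$.
\end{lemma}

\section{Local analysis for the inexact Gauss-Newton method}\label{sec:gn}
The following assumptions hold in the whole paper. The point $x_*\in\Omega$ satisfies $g(x_*)=0$, and $F'(x_*)$ is injective with closed image. For some $R>0$ and $\kappa:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}$, there is a continuously differentiable $f:[0,R)\to\R$ such that
\begin{equation}\label{eq:maj}
\|F'(x)-F'(x_*+\tau(x-x_*))\|\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|)
\end{equation}
for all $\tau\in[0,1]$ and $x\in B(x_*,\kappa)$, and
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
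\item[{\bf h2)}] $f'$ is convex and strictly increasing.
\end{itemize}
Let $P:\X\to\X$ be invertible, $0<\theta<1$ and $0\le\omega<1$. We study all sequences satisfying
\begin{equation}\label{eq:meth}
\begin{gathered}
x_{k+1}=x_k+S_k,\qquad B_kS_k=-g(x_k)+r_k,\\
\|Pr_k\|\le\theta\|Pg(x_k)\|,\qquad \|B_k^{-1}A(x_k)-I\|\le\omega .
\end{gathered}
\end{equation}
The inexact Gauss-Newton method is the case $\omega=0$. Put
$$
A:=A(x_*),\quad W:=PA,\quad c:=\|F(x_*)\|,\quad \beta:=\|A^{-1}\|^{1/2},\quad \eta_*:=c\,D^+f'(0),\quad \alpha:=\beta^2\eta_* .
$$
Thus $\beta$ is the norm of the Moore-Penrose inverse of $F'(x_*)$. Fix a number $\mu\ge\|P\|\|W^{-1}\|$, for instance $\mu=\beta^2\cond(W)$. Since $A^{-1}=W^{-1}P$, we have $\mu\ge\beta^2$. Define
$$
\delta(t):=f'(t)+1,\qquad \Delta(t):=\delta(t)\big[2\|F'(x_*)\|+\delta(t)\big],\qquad \nu:=\sup\{t\in[0,\kappa):\mu\Delta(t)<1\},
$$
and, for $t\in(0,\nu)$,
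\begin{equation}\label{eq:etat}
\eta_t:=\frac{c\,\delta(t)+[\|F'(x_*)\|+\delta(t)]\,[tf'(t)-f(t)]}{t\,[1-\beta^2\Delta(t)]},\qquad
\theta_t:=\theta\,\frac{1+\mu\Delta(t)}{1-\mu\Delta(t)} .
\end{equation}

For $\eta\ge0$, $\vartheta>0$ and $q\ge0$, we call $(e,a)\in\X\times\X$ a {\it $q$-pair} for $(\eta,\vartheta)$ if
\begin{equation}\label{eq:pair}
e\ne0,\qquad \|Aa\|\le\eta\|e\|,\qquad \|W(qe-a)\|\le\vartheta\|W(e+a)\|,
\end{equation}
and we set
$$
\rho(\eta,\vartheta):=\sup\{q\ge0:\text{ there is a $q$-pair for }(\eta,\vartheta)\}.
$$
Finally, we say that a number $q\ge0$ is {\it realized} if there are a polynomial map $G:\X\to\Y$ of degree at most two, a vector $e\ne0$ and $\epsilon>0$ with two properties. First, $G(x_*)=F(x_*)$, $G'(x_*)=F'(x_*)$, and $G'$ is Lipschitz with constant $D^+f'(0)$. By {\bf h2}, $G$ then satisfies \eqref{eq:maj} with the same $f$. Second, for all $|s|<\epsilon$, the method \eqref{eq:meth} applied to $G$ allows the step from $x_*+se$ to $x_*-qse$.

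Our first main result is the following.

\begin{theorem}\label{th:main}
Let $\omega=0$, $\rho_*:=\rho(\eta_*,\theta)$ and $\rho_t:=\rho(\eta_t,\theta_t)$.
\begin{itemize}
\item[{\bf i)}] If $\rho_*<1$, then $r:=\sup\{t\in(0,\nu):\rho_t<1\}$ is positive. For $t\in(0,r)$ and
$$
\|W(x_0-x_*)\|<\frac{\theta_t\,t}{\rho_t\,\|W^{-1}\|},
$$
every sequence generated by \eqref{eq:meth} is well defined, stays in $B(x_*,t)$ and converges to $x_*$, with
\begin{equation}\label{eq:est}
\|W(x_k-x_*)\|\le\frac{\rho_t^{\,k+1}}{\theta_t}\,\|W(x_0-x_*)\|,\qquad \limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le\rho_* .
\end{equation}
\item[{\bf ii)}] Every $q\in[0,\rho_*)$ is realized.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:cyc}
If $\rho_*<1$, then $\rho_*$ is the exact worst-case rate over all maps with the given $F(x_*)$, $F'(x_*)$ and $f$. If $\rho_*>1$, then $q=1$ gives cycles of length two arbitrarily near $x_*$. In that case $q\in(1,\rho_*)$ gives sequences that start arbitrarily near $x_*$ and leave a fixed ball.
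\end{remark}

In terms of the forcing term, the theorem reads as follows.

\begin{corollary}\label{cor:thr}
Let $\alpha<1$ and
$$
\theta_*(P):=\inf\left\{\frac{\|P(Ae-v)\|}{\|P(Ae+v)\|}:\ e\ne0,\ \|v\|\le\eta_*\|e\|\right\}.
$$
Then $\rho_*<1$ if $\theta<\theta_*(P)$, and $\rho_*>1$ if $\theta>\theta_*(P)$.
\end{corollary}

\begin{corollary}\label{cor:best}
Let $\alpha<1$. For every $P$,
\begin{equation}\label{eq:best}
\rho_*\ge\alpha+\theta+\alpha\theta,\qquad \theta_*(P)\le\frac{1-\alpha}{1+\alpha},
\end{equation}
with equality for $P=I$ and for $P=A^{-1}$. Suppose that $\alpha>0$, $\dim\X<\infty$, and some eigenvector of $A$ for its smallest eigenvalue is not an eigenvector of $P^*P$. Then both inequalities are strict.
\end{corollary}

\begin{remark}
For $c=0$ we get $\rho_*=\theta$, in agreement with \cite{DES}. For $P=I$ we recover the condition of \cite{GLN}. When $2\le\dim\X<\infty$, the eigenvector hypothesis of Corollary~\ref{cor:best} holds for all $P$ outside a proper algebraic set.
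\end{remark}

\subsection{The majorant function and the rate}
We first study the scalar quantities in Theorem~\ref{th:main}. Then we construct a norm in which $\rho$ is a one-step rate.

\begin{proposition}\label{pr:f}
The constant $\nu$ is positive. The functions $t\mapsto\eta_t$ and $t\mapsto\theta_t$ are positive and nondecreasing on $(0,\nu)$, and they tend to $\eta_*$ and $\theta$ as $t\to0$.
\end{proposition}
\begin{proof}
We have $\kappa>0$, and $\delta$ and $\Delta$ are continuous, increasing and vanish at $0$. This proves the claims on $\nu$ and $\theta_t$. By {\bf h1} and {\bf h2}, $\delta(t)/t$ is nondecreasing with limit $D^+f'(0)$ at $0$. Moreover,
$$
\frac{tf'(t)-f(t)}{t}=\int_0^1[f'(t)-f'(\tau t)]\,d\tau
$$
is positive, nondecreasing and at most $\delta(t)$. The claims on $\eta_t$ follow.
\end{proof}

\begin{proposition}\label{pr:rho}
The function $\rho$ is nondecreasing in each variable and has the following properties.
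\begin{itemize}
\item[{\bf i)}] $\vartheta\le\rho(\eta,\vartheta)\le\vartheta+(1+\vartheta)\,\eta\,\|P\|\|W^{-1}\|$.
\item[{\bf ii)}] For $q\ge0$, we have $q<\rho(\eta,\vartheta)$ if and only if there is a $q$-pair for which the last inequality in \eqref{eq:pair} is strict.
\item[{\bf iii)}] For $\eta>0$ and $q\ge0$, we have $\rho(\eta,\vartheta)\le q$ if and only if there is $\lambda\ge0$ such that
\begin{equation}\label{eq:lmi}
\|W(qe-a)\|^2-\vartheta^2\|W(e+a)\|^2+\lambda\big(\|Aa\|^2-\eta^2\|e\|^2\big)\ge0,\qquad e,a\in\X .
\end{equation}
\item[{\bf iv)}] $\rho_t\to\rho_*$ as $t\to0$.
\end{itemize}
\end{proposition}
\begin{proof}
Monotonicity is clear. After scaling a $q$-pair, and replacing $a$ by $-a$ if necessary, we may assume that it is {\it normalized}, that is, $\|We\|=1$ and $\langle We,Wa\rangle\ge0$. Then
\begin{equation}\label{eq:Wa}
\|Wa\|\le\|P\|\,\eta\,\|e\|\le\eta\,\|P\|\|W^{-1}\|,
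\end{equation}
and $q\le\vartheta+(1+\vartheta)\|Wa\|$. Since $(e,0)$ is a $\vartheta$-pair, item {\bf i} follows.

For a normalized $q$-pair and $\tau\in[0,1)$ we have
$$
\|W(e+\tau a)\|^2-\tau^2\|W(e+a)\|^2=1-\tau^2+2\tau(1-\tau)\langle We,Wa\rangle\ge1-\tau^2,
$$
and therefore
\begin{equation}\label{eq:slack}
\|W(\tau qe-\tau a)\|^2\le\vartheta^2\|W(e+\tau a)\|^2-\vartheta^2(1-\tau^2).
\end{equation}
So $(e,\tau a)$ is a $\tau q$-pair with strict inequality. Conversely, a strict inequality survives a small increase of $q$. This proves item {\bf ii}. Item {\bf iii} follows from item {\bf ii} and Lemma~\ref{lem:S} on $\X\times\X$, with $\Phi_1=\|Aa\|^2-\eta^2\|e\|^2$.

For item {\bf iv}, let $\bar\rho:=\lim_{t\to0}\rho_t\ge\rho_*$. Take $t_n\to0$, $q_n\to\bar\rho$ and normalized $q_n$-pairs $(e_n,a_n)$ for $(\eta_{t_n},\theta_{t_n})$. Fix $\tau\in(0,1)$ and let $a_n':=\tau(\eta_*/\eta_{t_n})a_n$, so that $\|Aa_n'\|\le\eta_*\|e_n\|$. By \eqref{eq:Wa}, $\{Wa_n\}$ is bounded and $\|W(a_n'-\tau a_n)\|\le\mu(\eta_{t_n}-\eta_*)\to0$. Hence \eqref{eq:slack} shows that $(e_n,a_n')$ is a $\tau q_n$-pair for $(\eta_*,\theta)$ when $n$ is large. Thus $\tau\bar\rho\le\rho_*$ for all $\tau<1$.
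\end{proof}

In $\R^n$, item {\bf iii} allows $\rho$ to be computed by bisection, each test being a linear matrix inequality in the single unknown $\lambda$.

The next lemma is the key step. The number $\rho$ was defined through steps along a line, and the lemma shows that it controls all steps.

\begin{lemma}\label{lem:V}
Let $\eta>0$, $0<\vartheta<1$ and $\rho=\rho(\eta,\vartheta)$. There is a quadratic form $V$ on $\X$ such that
$$
(\vartheta/\rho)^2\|Wy\|^2\le V(y)\le\|Wy\|^2,\qquad y\in\X,
$$
and $V(a+b)\le\rho^2V(e)$ whenever $\|Aa\|\le\eta\|e\|$ and $\|Wb\|\le\vartheta\|W(e+a)\|$.
\end{lemma}
\begin{proof}
Take $\lambda\ge0$ satisfying \eqref{eq:lmi} with $q=\rho$, and let
$$
\Phi(e,y,a):=\|W(y-a)\|^2-\vartheta^2\|W(e+a)\|^2+\lambda\big(\|Aa\|^2-\eta^2\|e\|^2\big).
$$
The operators $C:=W^*W$ and $Z:=\lambda A^2+(1-\vartheta^2)C$ are self-adjoint, positive and invertible. The terms of $\Phi$ that contain $a$ are $\langle Za,a\rangle-2\langle C(y+\vartheta^2e),a\rangle$. So, with $H(y):=\langle Z^{-1}Cy,Cy\rangle\ge0$,
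$$
\varphi(e,y):=\min_a\Phi(e,y,a)=\|Wy\|^2-\vartheta^2\|We\|^2-\lambda\eta^2\|e\|^2-H(y+\vartheta^2e).
$$
Define
$$
V(y):=\|Wy\|^2-(1+\vartheta^2/\rho)\,H(y).
$$
Every quadratic form $H$ satisfies
$$
H(y+\vartheta^2e)+(\vartheta^2/\rho)H(y-\rho e)=(1+\vartheta^2/\rho)H(y)+\vartheta^2(\rho+\vartheta^2)H(e),
$$
because the mixed terms cancel. Substituting this in the formula for $\varphi$, we obtain
$$
\varphi(e,y)=V(y)-\rho^2V(e)+\varphi(e,\rho e)+(\vartheta^2/\rho)\,H(y-\rho e).
$$
By \eqref{eq:lmi} we have $\varphi(e,\rho e)\ge0$, and hence
\begin{equation}\label{eq:diss}
V(y)-\rho^2V(e)\le\varphi(e,y),\qquad e,y\in\X .
\end{equation}
If $e,a,b$ are as in the statement, then $\varphi(e,a+b)\le\Phi(e,a+b,a)\le0$, which gives $V(a+b)\le\rho^2V(e)$. Taking $y=0$ in \eqref{eq:diss} gives $\rho^2V(e)\ge\vartheta^2\|We\|^2$. The upper bound on $V$ holds because $H\ge0$.
\end{proof}

\subsection{Relationship of the majorant function with the steps of the method}
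We now show that every step satisfies three homogeneous inequalities, and that these inequalities lose nothing near $x_*$. In this section $\omega\in[0,1)$ is arbitrary.

\begin{lemma}\label{lem:step}
Let $t\in(0,\nu)$, $e:=x_k-x_*$ and $\|e\|\le t$. Then $A(x_k)$ is invertible, and every step allowed by \eqref{eq:meth} has the form $x_{k+1}-x_*=-(a+b+w)$, where
$$
\|Aa\|\le\eta_t\|e\|,\qquad \|Wb\|\le\theta_t\|W(e+a)\|,\qquad \|w\|\le\omega\|e+a+b\| .
$$
\end{lemma}
\begin{proof}
The case $e=0$ is trivial, and otherwise Proposition~\ref{pr:f} lets us assume $\|e\|=t$. Write $x=x_k$. Inequality \eqref{eq:maj} with $\tau=0$ gives $\|F'(x)-F'(x_*)\|\le\delta(t)$, so $\|A(x)-A\|\le\Delta(t)$. Since $\beta^2\Delta(t)<1$, Banach's Lemma shows that $A(x)$ is invertible and $\|AA(x)^{-1}\|\le1/[1-\beta^2\Delta(t)]$. Set
$$
a:=A(x)^{-1}g(x)-e,\qquad b:=-A(x)^{-1}r_k,\qquad w:=(B_k^{-1}A(x)-I)(e+a+b).
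$$
Then $S_k=-(e+a+b+w)$, and the bound on $w$ is immediate.

Let $E:=F(x_*)-F(x)+F'(x)e$. By \eqref{eq:maj},
$$
\|E\|\le\int_0^1\|F'(x)-F'(x_*+\tau e)\|\,t\,d\tau\le tf'(t)-f(t).
$$
As $g(x_*)=0$, we have $A(x)a=[F'(x)-F'(x_*)]^*F(x_*)-F'(x)^*E$. Multiplying by $AA(x)^{-1}$ and taking norms gives $\|Aa\|\le\eta_tt$.

Finally, $\|PA(x)y-Wy\|\le\|P\|\Delta(t)\|y\|\le\mu\Delta(t)\|Wy\|$ for all $y$. The residual test reads $\|PA(x)b\|\le\theta\|PA(x)(e+a)\|$. Hence $[1-\mu\Delta(t)]\|Wb\|\le\theta[1+\mu\Delta(t)]\|W(e+a)\|$.
\end{proof}

\begin{lemma}\label{lem:real}
Let $q\ge0$. Suppose that $e\ne0$, $a+b+w=qe$ and
$$
\|Aa\|\le\eta_*\|e\|,\qquad \|Wb\|<\theta\|W(e+a)\|,\qquad \|w\|\le\omega\|e+a+b\| .
$$
Then $q$ is realized.
\end{lemma}
\begin{proof}
There is a self-adjoint $Q$ with $Qe=Aa$ and $\|Q\|\le\eta_*$, namely $\|Aa\|/\|e\|$ times the identity or a suitable reflection. Define
$$
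G(x_*+h):=F(x_*)+F'(x_*)h+\frac{\langle Qh,h\rangle}{2c^2}\,F(x_*).
$$
If $c=0$, then $Q=0$ and all terms containing $Q$ are omitted. The derivative $G'$ is Lipschitz with constant $\|Q\|/c\le D^+f'(0)$. Let $g_G:=G'^*G$ and $A_G:=G'^*G'$. Since $F(x_*)$ is orthogonal to the image of $F'(x_*)$,
$$
g_G(x_*+h)=Ah+\Big(1+\frac{\langle Qh,h\rangle}{2c^2}\Big)Qh,\qquad A_G(x_*+h)=A+\frac{\langle Qh,\cdot\rangle}{c^2}\,Qh .
$$
The vector $z:=e+a+b$ is nonzero, since otherwise $w=0$ and $(1+q)e=0$. The operator $M:=I+\langle z,\cdot\rangle w/\|z\|^2$ satisfies $\|M-I\|\le\omega<1$ and $Mz=(1+q)e$.

At $x=x_*+se$, choose $B:=A_G(x)M^{-1}$ and $S:=-(1+q)se$. Then $B^{-1}A_G(x)=M$ and
$$
g_G(x)=sA(e+a)+O(|s|^3),\qquad BS+g_G(x)=-sA_G(x)z+g_G(x)=-sAb+O(|s|^3).
$$
Because $\|Wb\|<\theta\|W(e+a)\|$, the residual test holds for all small $|s|$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main} and its corollaries}\label{sec:proof}
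\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\rho_*<1$. By Propositions~\ref{pr:f} and \ref{pr:rho}, $r>0$ and $\theta_t\le\rho_t<1$ for $t\in(0,r)$. In particular, $x_0\in B(x_*,t)$. Let $V$ be given by Lemma~\ref{lem:V} for $(\eta_t,\theta_t)$, and put $e_k:=x_k-x_*$. If $x_0,\dots,x_{k-1}\in B(x_*,t)$, then Lemma~\ref{lem:step}, in which $w=0$, shows that $x_k$ is well defined and
$$
(\theta_t/\rho_t)^2\|We_k\|^2\le V(e_k)\le\rho_t^{2k}V(e_0)\le\rho_t^{2k}\|We_0\|^2 .
$$
This is the first inequality in \eqref{eq:est}, and it implies $\|e_k\|<t$. By induction it holds for all $k$, so $x_k\to x_*$.

For each $t'\in(0,t)$, some iterate satisfies the starting condition with $t'$ in place of $t$. Hence $\limsup_k\|e_k\|^{1/k}\le\rho_{t'}$. Letting $t'\to0$ completes the proof of item {\bf i}.

For item {\bf ii}, take the pair $(e,a)$ given by Proposition~\ref{pr:rho}~{\bf ii}, and apply Lemma~\ref{lem:real} with $b=qe-a$ and $w=0$.
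\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:thr}]
Write $v=Aa$, and note that $e+a\ne0$ because $\|a\|\le\alpha\|e\|$. By Proposition~\ref{pr:rho}~{\bf ii}, $\rho_*>1$ is equivalent to $\theta>\theta_*(P)$.

If $\rho_*\ge1$, then for each $q\in[0,1)$ there is a normalized $q$-pair. It satisfies $\|W(e+a)\|\ge1$, so $\|W(e-a)\|\le(\theta+1-q)\|W(e+a)\|$. Letting $q\to1$ gives $\theta_*(P)\le\theta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:best}]
For $e\ne0$, let $s:=\eta_*\|e\|/\|Ae\|$. Then $(e,se)$ is an $(s+\theta+s\theta)$-pair, and $v=sAe$ shows that $\theta_*(P)\le(1-s)/(1+s)$. The supremum of $s$ is $\alpha$, which gives \eqref{eq:best}. For $P=I$ and $P=A^{-1}$ we have $\|P\|\|W^{-1}\|=\beta^2$, so equality follows from Proposition~\ref{pr:rho}~{\bf i} and Corollary~\ref{cor:thr}.

Now let $\alpha>0$ and $Ae=\beta^{-2}e$ with $e\ne0$, and suppose that $\rho_*=\alpha+\theta+\alpha\theta$. The nonnegative form \eqref{eq:lmi}, with $(\eta,\vartheta,q)=(\eta_*,\theta,\rho_*)$, vanishes at $(e,\alpha e)$. So its derivative in the first variable vanishes there, that is,
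$$
\theta(1+\alpha)(\rho_*-\theta)\,AP^*PAe=\lambda\eta_*^2\,e .
$$
Since $\rho_*>\theta$, the vector $e$ is an eigenvector of $P^*P$. Thus, under the hypothesis of the corollary, the first inequality in \eqref{eq:best} is strict for every $\theta$. For $\theta=(1-\alpha)/(1+\alpha)$ it says $\rho_*>1$, which is equivalent to $\theta_*(P)<\theta$.
\end{proof}

\section{Local analysis for inexact Gauss-Newton like methods}\label{sec:like}
In this section we allow $\omega>0$, and we find the best rate that can be deduced from the condition number of $W$. For $\alpha,\omega\in[0,1)$, $\theta\in(0,1)$, $\chi\ge1$ and $q\ge0$, let
\begin{multline*}
m(q):=\inf_{u>0}\bigg\{\alpha^2(1+q)^2u+\frac{(1-\theta^2)\omega^2}{u}\\
+\theta(1+q)(\chi+\chi^{-1})\sqrt{\big[1+(1-\alpha^2)u\big]\big[\alpha^2(1-\omega^2)+\omega^2/u\big]}\bigg\},
\end{multline*}
$$
\Pi:=(1-\alpha^2)(1-\theta^2)(1-\omega^2),\qquad \psi(q):=q^2-1+\Pi-m(q).
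$$
We will see that $\psi$ has exactly one positive root, where it changes sign from negative to positive. Denote it by $\sigma(\alpha,\theta,\omega,\chi)$, and set $\sigma:=+\infty$ if $\alpha\ge1$ or $\theta\ge1$.

\begin{theorem}\label{th:like}
Let $\alpha<1$, $\chi\ge\cond(W)$, $\sigma_*:=\sigma(\alpha,\theta,\omega,\chi)$ and $\sigma_t:=\sigma(\beta^2\eta_t,\theta_t,\omega,\chi)$.
\begin{itemize}
\item[{\bf i)}] If $\sigma_*<1$, that is, if $\Pi>m(1)$, then item {\bf i} of Theorem~\ref{th:main} holds for the method \eqref{eq:meth}, with $\sigma_*$ and $\sigma_t$ in place of $\rho_*$ and $\rho_t$.
\item[{\bf ii)}] Let $2\le\dim\X<\infty$ and $\chi=\cond(W)$. If $c=0$, or if $A$ is a multiple of the identity, then every $q\in[0,\sigma_*)$ is realized.
\end{itemize}
\end{theorem}

By item {\bf ii}, no rate smaller than $\sigma_*$ can be stated in terms of $\alpha$, $\theta$, $\omega$ and $\chi$. For zero-residual problems in $\R^n$, $n\ge2$, it is the exact worst-case rate for every $F'(x_*)$ and every $P$. When $\omega=0$ or $\alpha=0$, the rate has a closed form.

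\begin{corollary}\label{cor:closed}
Let $\alpha<1$ and $\alpha\omega=0$. Put $\xi:=\alpha+\omega$ and $\zeta:=\xi\theta(\chi+\chi^{-1})/2$. Then
\begin{equation}\label{eq:closed}
\sigma(\alpha,\theta,\omega,\chi)=\zeta+\sqrt{(1+\zeta)^2-(1-\xi^2)(1-\theta^2)},
\end{equation}
and this number is less than one if and only if $(1-\xi^2)(1-\theta^2)>2\xi\theta(\chi+\chi^{-1})$.
\end{corollary}

\subsection{A problem in the plane}
Here $\alpha$, $\theta$, $\omega$ and $\chi$ are arbitrary numbers in the above ranges. Let $D:=\diag(1,\chi)$. Let $\hat\sigma$ be the largest $q$ for which there are $e,a,b,w\in[0,\infty)^2$ with $e\ne0$ and
\begin{equation}\label{eq:plane}
a+b+w=qe,\quad \|a\|\le\alpha\|e\|,\quad \|Db\|\le\theta\|D(e+a)\|,\quad \|w\|\le\omega\|e+a+b\| .
\end{equation}
We may normalize $\|e\|=1$. By compactness, the maximum exists, and $\hat\sigma$ is a nondecreasing function of $(\alpha,\theta,\omega)$ which is continuous from above. The choice $a=w=0$, $b=\theta e$ gives $\hat\sigma\ge\theta$.

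For every $q\in[0,\hat\sigma)$, the system \eqref{eq:plane} has a {\it strict solution}, by which we mean one with $\|Db\|<\theta\|D(e+a)\|$. Indeed, take a solution for $\hat\sigma$ and multiply $a,b,w$ by $\tau=q/\hat\sigma$. The resulting vectors satisfy the three inequalities with $\tau e$ in place of $e$. Replacing $\tau e$ by $e$ does not decrease the right hand sides, and it strictly increases $\|D(\tau e+\tau a)\|$.

\begin{lemma}\label{lem:mult}
Let $\alpha,\omega>0$ and $q=\hat\sigma$. There are positive numbers $\lambda$, $p_1$, $p_2$, $s_1$ and $s_2=\chi^2s_1$ with $(\theta/q)^2s_i\le p_i\le s_i$, such that
\begin{multline}\label{eq:mult}
p_i\big[N(a+b+w)^2-q^2N(e)^2\big]\le\lambda\big[N(a)^2-\alpha^2N(e)^2\big]\\
+s_i\big[N(b)^2-\theta^2N(e+a)^2\big]+\big[N(w)^2-\omega^2N(e+a+b)^2\big]
\end{multline}
for $i=1,2$, every seminorm $N$ on a real vector space, and all vectors $e,a,b,w$.
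\end{lemma}
\begin{proof}
For $e,a,b,w\in[0,\infty)^2$, consider the five quantities
$$
(a_i+b_i+w_i)^2-q^2e_i^2\quad(i=1,2),\qquad \alpha^2\|e\|^2-\|a\|^2,
$$
$$
\theta^2\|D(e+a)\|^2-\|Db\|^2,\qquad \omega^2\|e+a+b\|^2-\|w\|^2 .
$$
They are concave functions of the eight variables $e_i^2,a_i^2,b_i^2,w_i^2$, because each mixed term is a geometric mean with a positive coefficient.

They cannot all be positive. Otherwise, for some $q'>q$, the vector $e':=(a+b+w)/q'$ would exceed $e$ in each coordinate. Then $(e',a,b,w)$ would solve \eqref{eq:plane} with $q'$, against the definition of $\hat\sigma$.

Lemma~\ref{lem:FGH} gives nonnegative multipliers $p_1,p_2,\lambda,s_1,\lambda'$ for the five quantities, not all zero. Take vectors supported on the coordinate $i$. We obtain \eqref{eq:mult} for nonnegative scalars and $N=|\cdot|$, with a factor $\lambda'$ in front of the last bracket. Letting only one of the four scalars be nonzero, we find
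$$
p_i\le\min\{\lambda,s_i,\lambda'\},\qquad \lambda\alpha^2+s_i\theta^2+\lambda'\omega^2\le q^2p_i .
$$
So if one multiplier vanished, all would. Hence all are positive, we may take $\lambda'=1$, and the bounds on $p_i$ follow.

For a general seminorm, apply the scalar inequality to $N(e),N(a),N(b),N(w)$ and use the triangle inequality.
\end{proof}

\begin{proposition}\label{pr:root}
The function $\psi$ is negative on $[0,\hat\sigma)$, zero at $\hat\sigma$ and positive on $(\hat\sigma,\infty)$. Thus $\sigma=\hat\sigma$. If $\alpha\omega=0$, then $m(q)=\theta(1+q)(\chi+\chi^{-1})(\alpha+\omega)$.
\end{proposition}
\begin{proof}
Put $L:=1+q$. The function $m$ is nondecreasing and $m(q)/L^2$ is nonincreasing, so $m$ is continuous. Taking $u$ small shows that $m(q)/L^2\to0$ as $q\to\infty$. Therefore
$$
\psi(q)/L^2=1-2/L+\Pi/L^2-m(q)/L^2
$$
is strictly increasing, is negative at $q=0$ and tends to $1$. So $\psi$ has a unique positive root $\sigma$ and changes sign there. It remains to identify this root.

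Suppose first that $\alpha,\omega>0$. For $\lambda=L^2u>0$ and $s>0$, consider the quadratic form on $\R^3$
$$
\Phi_s(e,n,z):=\lambda[(n-e)^2-\alpha^2e^2]+s[(z-n)^2-\theta^2n^2]+(Le-z)^2-\omega^2z^2,
$$
whose matrix is
$$
\begin{pmatrix}
\lambda(1-\alpha^2)+L^2&-\lambda&-L\\
-\lambda&\lambda+s(1-\theta^2)&-s\\
-L&-s&s+1-\omega^2
\end{pmatrix}.
$$
If $J$ denotes the lower right $2\times2$ minor, the determinant equals
$$
[\lambda(1-\alpha^2)+L^2]\,J-\lambda^2(s+1-\omega^2)-L^2[\lambda+s(1-\theta^2)]-2\lambda Ls .
$$
A nonnegative determinant forces $J>0$, and the diagonal entries are positive. Hence $\Phi_s\ge0$ if and only if the determinant is nonnegative. Expanded in powers of $s$, the determinant is $-d_2s^2+d_1\lambda s-d_0\lambda^2$, where
$$
d_2=\theta^2L^2[1+(1-\alpha^2)u],\qquad d_0=\alpha^2(1-\omega^2)+\omega^2/u,
$$
$$
d_1=q^2-1+\Pi-\alpha^2L^2u-(1-\theta^2)\omega^2/u .
$$
With $v:=(s/\lambda)\sqrt{d_2/d_0}$, we conclude that $\Phi_s\ge0$ if and only if $d_1\ge\sqrt{d_0d_2}\,(v+1/v)$. The larger of $v+1/v$ and $\chi^2v+1/(\chi^2v)$ has minimum $\chi+1/\chi$, attained at $v=1/\chi$. So, for given $q$ and $u$,
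\begin{equation}\label{eq:equiv}
\Phi_s\ge0\text{ and }\Phi_{\chi^2s}\ge0\text{ for some }s>0\quad\Longleftrightarrow\quad d_1-(\chi+\chi^{-1})\sqrt{d_0d_2}\ge0 .
\end{equation}
The supremum over $u$ of the expression on the right is $\psi(q)$.

For $q=\hat\sigma$, apply \eqref{eq:mult} on $\R$ with $a=n-e$, $b=z-n$ and $w=Le-z$. Its left hand side vanishes, so $\Phi_{s_1}\ge0$ and $\Phi_{s_2}\ge0$. Thus $\psi(\hat\sigma)\ge0$, that is, $\sigma\le\hat\sigma$.

If $\sigma<q<\hat\sigma$, then $\psi(q)>0$, and \eqref{eq:equiv} gives $\lambda,s>0$ with $\Phi_s\ge0$ and $\Phi_{\chi^2s}\ge0$. But a strict solution of \eqref{eq:plane}, with $n=e+a$ and $z=e+a+b$, satisfies
$$
\Phi_s(e_1,n_1,z_1)+\Phi_{\chi^2s}(e_2,n_2,z_2)<0 .
$$
This contradiction shows that $\sigma=\hat\sigma$.

We turn to the case $\alpha\omega=0$. For all values of the parameters, the Cauchy-Schwarz inequality gives
$$
m(q)\ge\theta L(\chi+\chi^{-1})\big(\alpha\sqrt{1-\omega^2}+\omega\sqrt{1-\alpha^2}\,\big).
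$$
Equality holds if $\omega=0$ (let $u\to0$) or $\alpha=0$ (let $u\to\infty$), which is the stated formula for $m$. As an infimum of continuous functions, $m(q)$ is upper semicontinuous in $(\alpha,\omega)$. By the last bound, it is continuous at the points where $\alpha\omega=0$. Since $\psi$ changes sign at its root, $\sigma$ is continuous there too. As $\hat\sigma$ is continuous from above, $\sigma=\hat\sigma$ follows by taking limits.
\end{proof}

\subsection{Proof of Theorem \ref{th:like} and its corollary}
The next lemma takes the place of Lemma~\ref{lem:V}.

\begin{lemma}\label{lem:V2}
Let $\alpha,\omega\in[0,1)$, $\theta\in(0,1)$ and $\sigma=\sigma(\alpha,\theta,\omega,\chi)$. Let $T:\X\to\X$ be invertible with $\cond(T)\le\chi$. There is a quadratic form $V$ such that $(\theta/\sigma)^2\|Ty\|^2\le V(y)\le\|Ty\|^2$ for all $y$, and $V(a+b+w)\le\sigma^2V(e)$ whenever
$$
\|a\|\le\alpha\|e\|,\qquad \|Tb\|\le\theta\|T(e+a)\|,\qquad \|w\|\le\omega\|e+a+b\| .
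$$
\end{lemma}
\begin{proof}
After scaling $T$, we have $\|y\|\le\|Ty\|\le\chi\|y\|$. Define seminorms $N_1,N_2$ by
$$
N_1(y)^2=\frac{\chi^2\|y\|^2-\|Ty\|^2}{\chi^2-1},\qquad N_2(y)^2=\frac{\|Ty\|^2-\|y\|^2}{\chi^2-1},
$$
or by $N_1=\|\cdot\|$ and $N_2=0$ if $\chi=1$. Then $N_1(y)^2+N_2(y)^2=\|y\|^2$ and $N_1(y)^2+\chi^2N_2(y)^2=\|Ty\|^2$.

If $\alpha,\omega>0$, take the numbers of Lemma~\ref{lem:mult} and put $V:=(p_1N_1^2+p_2N_2^2)/s_1$. The bounds on $p_i$ give the bounds on $V$. Now add the inequalities \eqref{eq:mult} for $i=1,2$, with $N=N_i$. The right hand side of the sum is nonpositive, so $V(a+b+w)\le\sigma^2V(e)$.

If $\alpha\omega=0$, apply this to $\alpha+\epsilon$ and $\omega+\epsilon$. Then let $\epsilon\to0$ along a sequence for which the bounded coefficients $p_i/s_1$ converge.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:like}]
By Propositions~\ref{pr:f} and \ref{pr:root}, $\sigma_t$ is nondecreasing, $\sigma_t\ge\theta_t$, and $\sigma_t\to\sigma_*$ as $t\to0$. The vector $a$ in Lemma~\ref{lem:step} satisfies $\|a\|\le\beta^2\eta_t\|e\|$. Hence the induction in Section~\ref{sec:proof} proves item {\bf i}, with $V$ given by Lemma~\ref{lem:V2} for $T=W$ and the parameters $(\beta^2\eta_t,\theta_t,\omega)$.

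For item {\bf ii}, identify $\R^2$ with the span of two orthonormal eigenvectors of $W^*W$, belonging to its smallest and largest eigenvalues. On this plane $\|Wy\|=\|Dy\|/\|W^{-1}\|$. Take a strict solution of \eqref{eq:plane}. If $c=0$, then $a=0$. If $A=\beta^{-2}I$, then $\|Aa\|\le\beta^{-2}\alpha\|e\|=\eta_*\|e\|$. In both cases Lemma~\ref{lem:real} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:closed}]
By Proposition~\ref{pr:root}, $\psi(q)=q^2-1+(1-\xi^2)(1-\theta^2)-2\zeta(1+q)$. Its positive root is \eqref{eq:closed}, and the stated inequality is $\psi(1)>0$.
\end{proof}

\begin{remark}
The triangle inequality in \eqref{eq:plane} gives $\sigma\le(1+\omega)(\alpha+\alpha\theta\chi+\theta\chi)+\omega$. Therefore the second condition in \eqref{eq:old}, with $\vartheta=\theta\chi$, $\omega_2=\omega$ and $\omega_1=1+\omega$, implies $\sigma_*<1$.
\end{remark}

\section{Special cases}\label{sec:sc}
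We now specialize the results to the two classical majorant functions, and then give two examples. For brevity we take $\omega=0$.

\subsection{Sharp result for Lipschitz condition}
\begin{theorem}\label{th:lip}
Suppose that $F'$ is Lipschitz on $B(x_*,\kappa)$ with constant $K>0$. Let $\alpha=c\beta^2K<1$ and $\chi:=\min\{\cond(P),\cond(PA)\}$. If \eqref{eq:new} holds, then item {\bf i} of Theorem~\ref{th:main} applies with $f(t)=Kt^2/2-t$, and $\rho_*$ is at most the number \eqref{eq:closed} with $\xi=\alpha$.

Conversely, let $c,\beta,K>0$, $\chi\ge1$ and $\theta\in(0,1)$ be numbers with $\alpha=c\beta^2K<1$ for which the opposite strict inequality holds in \eqref{eq:new}. Then there are a quadratic map from $\R^2$ to $\R^3$ with these constants, and a preconditioner with $\cond(P)=\cond(PA)=\chi$, for which the method has cycles arbitrarily near $x_*$.
\end{theorem}
\begin{proof}
The function $f$ satisfies \eqref{eq:maj}, {\bf h1} and {\bf h2}, with $D^+f'(0)=K$. Let $(e,a)$ be a $q$-pair for $(\eta_*,\theta)$ and let $b:=qe-a$. Then $\|a\|\le\alpha\|e\|$ and $\|Aa\|\le\alpha\|Ae\|$.

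If $\chi=\cond(W)$, apply Lemma~\ref{lem:V2} with $T=W$ to $e,a,b$ and $w=0$. If $\chi=\cond(P)$, apply it with $T=P$ to $Ae,Aa,Ab$ and $w=0$. In both cases $q\le\sigma(\alpha,\theta,0,\chi)$, so the first part follows from Corollary~\ref{cor:closed}.

For the second part, $\psi(1)<0$, so $\sigma(\alpha,\theta,0,\chi)>1$. Apply Theorem~\ref{th:like}~{\bf ii} with $q=1$ to $F(x)=(x/\beta,c)$, $x_*=0$ and $P=\diag(1,\chi)$.
\end{proof}

\subsection{Sharp result under Smale's condition}
\begin{theorem}
Theorem~\ref{th:lip} remains true if the Lipschitz condition is replaced by the assumption that the map is analytic and
$$
\sup_{n>1}\big\|F^{(n)}(x_*)/n!\big\|^{1/(n-1)}\le\gamma
$$
for some $\gamma>0$. In this case $K$ is replaced by $2\gamma$ and $f(t)=t/(1-\gamma t)-2t$, with $R\le1/\gamma$ so small that $F$ is the sum of its Taylor series on $B(x_*,R)$.
\end{theorem}
\begin{proof}
For $t=\|x-x_*\|<R$, the Taylor series bounds the left hand side of \eqref{eq:maj} by
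$$
\sum_{n\ge2}n(\gamma t)^{n-1}(1-\tau^{n-1})=f'(t)-f'(\tau t).
$$
Conditions {\bf h1} and {\bf h2} hold, and $D^+f'(0)=2\gamma$. A quadratic map whose derivative has Lipschitz constant $2\gamma$ satisfies the assumption of the theorem. So the previous proof applies.
\end{proof}

\subsection{Two examples}
In the first example, a standard scaling improves the condition number and ruins the threshold.

\begin{example}
Fix $\eta_*\in(0,1)$. For large $s$, consider the following matrix and its Jacobi preconditioner:
$$
A=\begin{pmatrix}1&s\\ s&s^4\end{pmatrix},\qquad P=\diag(1,s^{-4}).
$$
As $s\to\infty$, we have $\beta\to1$, $\cond(A)\sim s^4$ and $\cond(PA)\sim s^2$. By Corollary~\ref{cor:best}, $\theta_*(I)$ tends to $(1-\eta_*)/(1+\eta_*)>0$.

Now take $e=(1,(\eta_*-1)/s)$ and $v=(\eta_*,0)$. Then $P(Ae-v)=(0,\,s^{-3}-(1-\eta_*)/s)$, while the first coordinate of $P(Ae+v)$ is $2\eta_*$. Hence $\theta_*(P)\le1/(2\eta_*s)\to0$.
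\end{example}

The second example shows that an actual linear solver can produce the cycles, however small the residual and the forcing term are.

\begin{example}
Given $\alpha,\theta\in(0,1)$, let $h:=-2(1+2\theta^2)/\theta$, $d:=4\alpha(1+\theta^2)/\theta$ and
$$
F(y,z):=\big(y,\ z,\ y+(h-\alpha)z,\ 1+\alpha yz\big),\qquad
P:=\frac1d\begin{pmatrix}(h^2+d)/2&-h\\-h&2\end{pmatrix}.
$$
Here $x_*=0$, $c=\beta=1$ and $K=\alpha$, so the exact Gauss-Newton method converges locally. The matrix $P$ is symmetric and positive definite. At $x=(s,0)$ with $s\ne0$, we have $g(x)=s(2,h)$ and $A(x)x=s(2,h-\alpha)$. Therefore
$$
Pg(x)=x,\qquad PA(x)x=\frac{s\,(1,-\theta)}{2(1+\theta^2)} .
$$
Apply GMRES to $PA(x)S=-Pg(x)$, starting from $S=0$ and stopping as soon as the residual test holds. The first iterate is $S=-\tau x$, where $\tau$ minimizes $\|x-\tau PA(x)x\|$. This gives $\tau=2$ and the relative residual $\theta/\sqrt{1+\theta^2}<\theta$. So the step is accepted, and the method alternates between $(s,0)$ and $(-s,0)$ forever.
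\end{example}

\section{Final remarks}\label{sec:fr}
The convergence results also cover preconditioners that change little or rarely. The test with $P_k$ and $\theta_k$ implies the test with $P$ and the forcing term $\theta_k\cond(P_kP^{-1})$. So if $P_k=P(x_k)$ depends continuously on the iterate, the method converges locally for every $\theta<\theta_*(P(x_*))$.

Suppose instead that $\cond(P_kA)\le\chi$ and that each preconditioner is kept for at least $\ell$ steps. Take $\mu=\beta^2\chi$. By Theorem~\ref{th:like}, $j$ steps with one preconditioner multiply $\|x_k-x_*\|$ by at most $\chi\sigma_t^{\,j+1}/\theta_t$. Hence the method converges locally if $\chi\sigma_*^{\,\ell+1}<\theta$. For $\alpha=\omega=0$ this condition is $\chi\theta^\ell<1$, and it is sharp. Indeed, for $F(x)=x$ on $\R^2$, the preconditioner $\diag(\chi,1)$ allows $\ell$ steps from $(1,0)$ to $(0,\chi\theta^\ell)$, and then the two coordinates can be exchanged. The case $\ell=1$ is the first condition in \eqref{eq:old}, which is thus the price of changing the preconditioner at every step.

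Some questions remain open. We have not decided the boundary cases $\rho_*=1$ and $\sigma_*=1$, and we do not claim that our convergence neighbourhoods are the largest possible. Theorem~\ref{th:like} is sharp when $B_k$ is restricted only as in \eqref{eq:meth}. An additional bound $\|B_k^{-1}A(x_k)\|\le\omega_1<1+\omega$, as allowed in \cite{FGO}, may lower the rate. Finally, the thresholds refer to the worst step that passes the residual test. A particular linear solver may do better, and a preconditioner with a small threshold may still reduce the cost of the inner iterations.

\end{document}
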